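# Multiple-Source Adaptation under Bounded Rényi Divergence: An Approximation Scheme with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple-Source Adaptation (MSA), $k$ predictors each have loss at most $\epsilon$ on their own source distribution. Brouwer's theorem shows that some distribution-weighted combination of them has loss at most $\epsilon+\delta$ on every mixture of the sources, but it does not say how to find the weights. We determine the cost of finding them in terms of the Rényi divergences between the sources. If the exponentiated divergences of order $\alpha>1$ are at most $v$, we find the weights in time $k^{\widetilde O(e)}$ times a polynomial. Here $e=v/\delta$ for $\alpha\ge2$, and $e=v\delta^{-1/(\alpha-1)}$ for $\alpha\le 2$. A bound on the KL divergence still gives a polynomial-time approximation scheme. Under the exponential-time and quasilinear PCP conjectures for PPAD, these exponents are essentially optimal, and no bound of order $\alpha<1$ gives an approximation scheme. The algorithm builds a convex upper bound on the loss from a few sources. Its analysis uses a fixed point that is penalized for heavy-tailed importance weights.

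## 1 Introduction

MSA asks for one predictor that works on an unknown mixture of $k$ domains, given an accurate predictor for each domain. Mansour, Mohri and Rostamizadeh (2008) showed that fixed convex combinations can fail. They also showed that one can always succeed by giving predictor $j$, at input $x$, a weight proportional to $z_jD_j(x)$. Here $D_j$ is the density of domain $j$, and $z$ is a suitable probability vector. Later work used Rényi divergences to extend this guarantee to other targets and to estimated densities (Mansour, Mohri and Rostamizadeh 2009; Cortes et al. 2021).

These results obtain $z$ from a fixed-point theorem. Hoffman, Mohri and Zhang (2018) identified its computation as a key question and proposed a difference-of-convex algorithm. That algorithm is guaranteed to approach a stationary point, which need not have the promised loss. To our knowledge, no published result says how much the sources must overlap for good weights to be computable in polynomial time.

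We answer this question for Rényi divergences of every order $\alpha>0$. Suppose that all pairwise exponentiated divergences are at most $v$. The complexity of reaching loss $\epsilon+\delta$ is as follows, with the lower bounds conditional on Hypothesis 1 below.

| Order | Exponent of $k$ in our algorithm | Ruled out |
|---|---|---|
| $2\le\alpha\le\infty$ | $\widetilde O(v/\delta)$ | exponent $(v/\delta)^{1-c}$, for every $c>0$ |
| $1<\alpha\le2$ | $\widetilde O(v\delta^{-1/(\alpha-1)})$ | exponent $(v\delta^{-1/(\alpha-1)})^{1-c}$, for every $c>0$ |
| $\alpha=1$ | $(2v)^{O(1/\delta)}$ | exponent $v^{c/\delta}$, for some $c>0$ |
| $0<\alpha<1$ | no scheme | time $2^{k^{1-c}}$ at constant $\delta$, for every $c>0$ and $v>1$ |

The exponents depend neither on the number of sources nor on the input space. For $\alpha\ge2$ they are linear in $1/\delta$, whereas the usual search over sparse equilibria is quadratic.

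Section 2 gives the background. Section 3 defines the computational problem and states the lower bounds. Section 4 develops two tools, which Section 5 combines into the algorithm. Sections 6 and 7 discuss related work and limitations. All proofs are in the appendices.

## 2 Preliminaries

**Mathematical Background.** Let $\Delta_k$ be the probability simplex. For $z\in\Delta_k$ and functions $a_1,\dots,a_k$, write $a_z=\sum_jz_ja_j$. The exponentiated Rényi divergence is
$$d_\alpha(P\|Q)=\Big(\sum_xP(x)^\alpha Q(x)^{1-\alpha}\Big)^{1/(\alpha-1)},$$
with $d_1=\exp \mathrm{KL}(P\|Q)$ and $d_\infty=\max_xP(x)/Q(x)$. It is nondecreasing in $\alpha$. We also use a truncated second moment of the importance weight,
$$\Gamma_n(P\|Q)=\sum_x\frac{P(x)^2}{P(x)+nQ(x)},$$
where $0/0=0$.

**Distribution-Weighted Combinations.** An instance $I$ lists a finite set $\mathcal X$, distributions $D_1,\dots,D_k$ on it with $k\geq2$, predictors $h_1,\dots,h_k$, and a target function $f$. The loss $L$ takes values in $[0,1]$, is convex in the prediction, and is efficiently computable. Put
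$$\ell_j(x)=L(h_j(x),f(x)),\qquad \mathcal L(D,h)=\sum_xD(x)L(h(x),f(x)),\qquad \epsilon=\max_j\mathcal L(D_j,h_j).$$
Let $U$ be uniform on $\mathcal X$. The combination of Mansour et al. (2008) is
$$h_z^\eta(x)=\sum_{j=1}^k\frac{z_jD_j(x)+\eta U(x)/k}{D_z(x)+\eta U(x)}\,h_j(x).$$

## 3 Multiple-Source Adaptation as a Search Problem

A *$\delta$-solution* is a pair $z\in\Delta_k$, $\eta\in(0,\delta]$ such that $\mathcal L(D_i,h_z^\eta)\le\epsilon+\delta$ for every $i$. By linearity, the same bound then holds on every mixture of the sources. Mansour et al. (2008) proved that a $\delta$-solution always exists.

Call an instance *$(\alpha,v)$-close* if $d_\alpha(D_i\|D_j)\le v$ for all $i,j$. For $\alpha>1$, define
$$e_\alpha(v,\delta)=v\,\delta^{-\max\{1,\,1/(\alpha-1)\}}.$$
Throughout, $\alpha$ is fixed and $|I|$ is the size of the instance.

### 3.1 Lower Bounds

Even nearly identical sources do not allow a running time polynomial in both $|I|$ and $1/\delta$, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$.

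**Theorem 1.** *For every $v>1$, finding a $\delta$-solution of an $(\infty,v)$-close instance with absolute loss is PPAD-hard for inverse-polynomial $\delta$.*

To bound the exponent, we need a quantitative assumption. A *sparse game* consists of $N$ players and a set of arcs. Each player is the head of at most $d$ arcs and the tail of at most $d$ arcs, where $d$ is a constant. Each arc $e$ carries an affine map $y_e:[-1,1]\to[-1,1]$. For $p\in[-1,1]^N$, let
$$G_l(p)=\sum_{e:\,\mathrm{head}(e)=l}y_e(p_{\mathrm{tail}(e)}),\qquad \mathrm{Reg}(p)=\frac1N\sum_{l=1}^N\big(|G_l(p)|-G_l(p)\,p_l\big).$$
Every bounded-degree polymatrix game with actions $\pm1$ and edge payoffs in $[0,1]$ has this form. There, $p_l$ is the mean action of player $l$, and $\mathrm{Reg}(p)$ is twice the average regret.

**Hypothesis 1.** *There are constants $d$ and $\rho>0$ such that, for every $c>0$, no algorithm finds $p$ with $\mathrm{Reg}(p)\le\rho$ in time $2^{O(N^{1-c})}$.*

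This follows from the exponential-time and quasilinear PCP conjectures for PPAD of Babichenko, Papadimitriou and Rubinstein (2016). Indeed, by Markov's inequality, small average regret gives a weak approximate Nash equilibrium in their sense.

**Theorem 2.** *Assume Hypothesis 1, and consider finding $\delta$-solutions of $(\alpha,v)$-close instances with absolute loss.*

*(a) Let $\alpha>1$ and $c>0$. No algorithm runs in time $|I|^{O(e_\alpha(v,\delta)^{1-c})}$. This holds when $v>1$ is any fixed number and $\delta$ varies. It also holds when $\delta$ is any small enough fixed number and $v$ varies.*

*(b) Let $\alpha=1$. There is $c>0$ such that, for every fixed $v>1$, no algorithm runs in time $|I|^{O(v^{c/\delta})}$.*

*(c) Let $0<\alpha<1$ and $v>1$. There is a constant $\delta>0$ such that, for every $c>0$, no algorithm runs in time $2^{O(k^{1-c})}\mathrm{poly}(|I|)$.*

*All these statements also hold for the squared loss, except possibly the fixed-$v$ part of (a) when $\alpha>2$.*

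## 4 Exploiting Overlap with Truncated Importance Weights

We first isolate the problem that the algorithm solves. Let $n\ge2$ be an integer and let $\gamma\in(0,1]$. Call functions $a_j,b_j$ on $\mathcal X$, for $j\in[k]$, *$(n,\gamma,\beta)$-admissible* if $a_j>0$, $0\le b_j\le a_j$, and, for all $i,j$,
$$\sum_xa_j\le2,\qquad \sum_xb_j\le\beta,\qquad \sum_x\frac{a_i^2}{a_i+na_j}\le\gamma. \tag{1}$$
Put $u(z)=b_z/a_z$, a function of $x$ with values in $[0,1]$. We want $z$ such that $\sum_xa_iu(z)$ is not much larger than $\beta$ for any $i$.

In MSA we take
$$a_j=D_j+\eta U,\qquad b_j=D_j\ell_j+\eta U. \tag{2}$$
By convexity of $L$, the function $u(z)$ is then a pointwise upper bound on the loss of $h_z^\eta$.

**A Convex Upper Bound.** The ratio $u(z)$ is not convex in $z$. Suppose, however, that at a point $x$ we have guesses $g>0$ for $a_z$ and $c\in[0,1]$ for $u(z)$. Define
$$M_{g,c}(z)=u(z)+\frac{\big(b_z+(1-c)a_z-g\big)^2}{2g\,a_z},\qquad \Lambda=a_z\big(u(z)-c\big)^2+\frac{(a_z-g)^2}{a_z}.$$

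**Lemma 3.** *The function $M_{g,c}$ is convex on $\Delta_k$, and $0\le M_{g,c}(z)-u(z)\le\Lambda/g$.*

The gap is quadratic in the errors of the guesses. Guesses of relative accuracy $\sqrt\delta$ are therefore enough, which is the reason for the exponent $1/\delta$.

**A Penalized Fixed Point.** We will form the guesses from a few sources sampled according to $z$. They are unreliable wherever a rarely sampled source has a very large density. Such points have little mass under $D_z$, but they can have large mass under an individual source. We therefore analyze a fixed point chosen to limit the exposure of every source to them.

For each $z$ and $x$, let $B>0$ solve
$$B=\sum_jz_j\min\{a_j,nB\}. \tag{3}$$
Define
$$\bar a_j=\min\{a_j,nB\},\qquad t_j=a_j-\bar a_j,\qquad s_j=\frac{a_j\bar a_j}{nB}.$$
Then $\bar a_z=B$, $a_z=B+t_z$, and $t_j\le s_j$. The single quantity $s_z$ will control both the bias and the variance of the truncated densities.

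**Lemma 4.** *For admissible functions, (3) has a unique positive solution, and it is continuous in $z$. For every $z$ and $j$, we have $\sum_xs_j\le6\gamma$. Moreover, for every $K\ge0$ there is $z^*\in\Delta_k$ at which*
$$\sum_x\Big(a_i\,u(z^*)+K\,\frac{\bar a_i\,s_{z^*}}{B}\Big)\le\beta+6K\gamma\qquad\text{for all }i.$$

## 5 The Approximation Scheme

The algorithm tries every small sample of sources and solves one convex program for each. It never computes $z^*$ or $B$.

> **Algorithm 1**
>
> **Input:** functions $a_j,b_j$ and parameters $n,\gamma$.
>
> Let $R$ be the least odd integer with $R\ge6\ln(522n/\gamma)$. For every list of $R$ groups, each consisting of $64n$ indices from $[k]$:
>
> 1. At each $x$, compute the averages $\hat a$ of $a_j$ and $\hat b$ of $b_j$ within each group.
> 2. Let $g(x)$ be the median of the $R$ values $\hat a$. Let $c(x)$ be the median of the $R$ values $\hat b/\hat a$.
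> 3. Put $w_i=\min\{a_i,2ng\}$ and $\Psi_i(z)=\sum_x\big(w_iM_{g,c}(z)+a_i-w_i\big)$.
> 4. Minimize $\max_i\Psi_i(z)$ over $\Delta_k$ to within $\gamma$.
>
> **Return** the point $z$ with the smallest objective value found.

**Theorem 5.** *For $(n,\gamma,\beta)$-admissible functions, Algorithm 1 returns $z$ with*
$$\max_i\sum_xa_iu(z)\le\beta+6272\gamma.$$
*Its running time is $k^{O(n\log(n/\gamma))}$ times a polynomial in the input size.*

**Finite Input Space.** Applying Theorem 5 to (2) gives our main result.

**Theorem 6.** *Let $\delta\in(0,1)$, and suppose that $\Gamma_n(D_i\|D_j)\le2^{-15}\delta$ for all $i,j$. Then a $\delta$-solution can be found deterministically in time $k^{O(n\log(n/\delta))}\mathrm{poly}(|I|)$. For an $(\alpha,v)$-close instance, one can take*

*(a) $n=O(e_\alpha(v,\delta))$ if $\alpha>1$;*

*(b) $n=(2v)^{O(1/\delta)}$ if $\alpha=1$.*

**General Input Space.** The input space need not be listed. Suppose that we can evaluate the source densities and predictors, and draw labeled examples from the sources. Sums over $x$ in the definitions become integrals.

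**Corollary 7.** *Under the assumption of Theorem 6, let $p\in(0,1/2)$. Running Algorithm 1 on $O(k^3\delta^{-2}\log(k/(\delta p)))$ labeled examples gives, with probability at least $1-p$, positive weights $z'$ with $\max_i\mathcal L(D_i,h^0_{z'})\le\epsilon+\delta$.*

For example, consider Gaussian sources with a common covariance whose means are within Mahalanobis distance $\sigma$ of each other. They are $(2,e^{\sigma^2})$-close. For fixed $\sigma$ and $\delta$, the algorithm is polynomial in $k$ in any dimension and for arbitrary predictors.

## 6 Related Works

**Equilibrium Computation.** The quantity $\sum_xa_ib_z/a_z$ is the demand for good $i$ at prices $z$ in a Leontief exchange economy. PPAD-hardness for such economies is due to Codenotti et al. (2006) and Huang and Teng (2007).

Searching over sampled strategies goes back to Lipton, Markakis and Mehta (2003). Alon et al. (2013) and Barman (2015) give approximation schemes for structured games. Our sample has a different role: it supplies the expansion point of a convex upper bound, and the returned vector need not be sparse.

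Grouping players into blocks, as our lower bound does, follows the birthday repetition of Aaronson, Impagliazzo and Moshkovitz (2014), applied to equilibria by Babichenko et al. (2016). Our construction additionally controls the divergence between sources, and its accuracy degrades only linearly with the number of overlapping blocks.

**Importance Sampling.** The coefficients of $h^0_z$ are those of the balance heuristic (Veach and Guibas 1995). Truncated weights were studied by Ionides (2008). Papini et al. (2019) and Metelli et al. (2021) bound their bias and variance by Rényi divergences of order at most two, and we use the same interpolation in Theorem 6(a). The quantity $\Gamma_n$ is related to the integrated coverage of Block and Shetty (2026). Step 2 uses the classical median-of-means estimator (see Lugosi and Mendelson 2019).

## 7 Discussion and Conclusions

Bounded KL divergence between the sources is enough to compute the combination of Mansour et al. to any fixed accuracy in polynomial time. Under Hypothesis 1, no smaller Rényi order is enough. The optimal exponent improves as the order increases to two, and is unchanged from there on.

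Theorem 2 is conditional, and it leaves subpolynomial factors in the exponent undetermined. At $\alpha=1$, the upper and lower bounds are both exponential in $1/\delta$ but have different rates. For $\alpha>2$, we proved optimality of the dependence on $\delta$ only for the absolute loss. A strongly convex loss may allow a faster scheme in that range.

## A Key Lemmas

**Proof of Lemma 3.** Put $A=b_z-ca_z$ and $A'=a_z-g$. Then $u(z)=c+A/a_z$ and $M_{g,c}(z)-u(z)=(A+A')^2/(2ga_z)$. This difference is nonnegative and at most $(A^2+A'^2)/(ga_z)=\Lambda/g$.

Since $AA'/(ga_z)=A/g-A/a_z$, expanding the square gives
$$M_{g,c}(z)=c+\frac Ag+\frac{A^2+A'^2}{2g\,a_z}.$$
The functions $A$, $A'$ and $a_z>0$ are affine in $z$, and $(x,y)\mapsto x^2/y$ is convex for $y>0$. ∎

**Proof of Lemma 4.** Equation (3) reads $\sum_jz_j\min\{a_j/B,n\}=1$. The left side is continuous and nonincreasing in $B$, and it is strictly decreasing wherever it is below $n$. It is at least $1$ at $B=\min_ja_j$ and at most $1$ at $B=\max_ja_j$. So there is a unique root, and it lies in that interval. Uniqueness and compactness give continuity in $z$.

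If $a_l>2B$, then $\bar a_l\ge2B$. Since $\bar a_z=B$, the indices $l$ with $a_l\le2B$ have $z$-mass at least $1/2$. For each of them,
$$\frac{a_j^2}{a_j+na_l}\ge\frac{a_j^2}{3\max\{a_j,nB\}}=\frac{s_j}3.$$
Hence $s_j\le6\sum_lz_l\,a_j^2/(a_j+na_l)$. Summing over $x$ and using (1) gives $\sum_xs_j\le6\gamma$.

Let $P_i(z)=\sum_x(a_iu(z)+K\bar a_is_z/B)$. These functions are continuous. Using $\bar a_z=B$ again,
$$\bar P(z):=\sum_iz_iP_i(z)=\sum_x(b_z+Ks_z)\le\beta+6K\gamma.$$
Following Nash (1951), apply Brouwer's theorem to the map
$$z_i\mapsto\frac{z_i+(P_i-\bar P)_+}{1+\sum_j(P_j-\bar P)_+}.$$
At a fixed point $z^*$, we have $(P_i-\bar P)_+=z^*_i\sum_j(P_j-\bar P)_+$ for all $i$. Some $i$ in the support of $z^*$ has $P_i\le\bar P$, so the sum vanishes. Thus $P_i\le\bar P$ for all $i$. ∎

**Lemma 8.** *Fix $z$ and $x$, and draw all the indices in Algorithm 1 independently from $z$. There is an event $\mathcal E_x$ on which $g\ge B/2$ and $\Lambda\le522s_z$, and which satisfies*
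$$\Pr(\mathcal E_x^c)\le e^{-R/6},\qquad \mathbb E\big[g^2\mathbf 1_{\mathcal E_x^c}\big]\le128a_z^2e^{-R/6}.$$

**Proof.** Write $a,t,s,u$ for $a_z,t_z,s_z,u(z)$. Put
$$\xi_j=b_j/a_j-u\in[-1,1],\qquad \Delta=\tfrac12\sqrt{B\min\{s,B\}}.$$
Since $\sum_jz_j\xi_ja_j=0$, we have $|\sum_jz_j\xi_j\bar a_j|\le t$. The bounds $\bar a_j^2\le a_j\bar a_j$ and $\bar a_j^2\le nB\bar a_j$ give
$$\sum_jz_j\bar a_j^2\le nB\min\{s,B\}=4n\Delta^2.$$

Call a group *good* if:

- its average of $\bar a_j$ is within $\Delta$ of $B$;
- its average of $\xi_j\bar a_j$ is within $\Delta$ of its expectation;
- its average of $t_j$ is at most $16t$.

Each condition fails with probability at most $1/16$, by Chebyshev's inequality for the first two and Markov's for the third. A good group has $|\hat b-u\hat a|\le\Delta+17t$, and satisfies
$$\hat a\ge B/2,\qquad|\hat a-a|\le\Delta+15t,\qquad|\hat b/\hat a-u|\le(2\Delta+34t)/B.$$

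Let $\mathcal E_x$ be the event that a majority of the groups are good. Hoeffding's inequality gives $\Pr(\mathcal E_x^c)\le e^{-2R(5/16)^2}\le e^{-R/6}$. On $\mathcal E_x$, the medians $g$ and $c$ obey the three displayed bounds. We also have $|u-c|\le1$, $a=B+t$, and $\min\{1,y+y'\}^2\le2y^2+2y'$ for $y,y'\ge0$. Therefore
$$a(u-c)^2\le t+\frac{8\Delta^2}B+68t,\qquad\frac{(a-g)^2}a\le\frac{2\Delta^2}B+450t.$$
As $\Delta^2/B\le s/4$ and $t\le s$, it follows that $\Lambda\le522s$.

Finally, $\mathbb E\hat a=a$. Markov's inequality and a union bound over sets of groups give $\Pr(g\ge ya)\le2^Ry^{-R/2}$ for $y\ge1$. Since $R\ge9$,
$$\mathbb E(g^2-64a^2)_+\le a^2\int_8^\infty2^{R+1}y^{1-R/2}\,dy=\frac{128a^2\,2^{-R/2}}{R/2-2}\le64a^2e^{-R/6}.$$
Adding $64a^2\Pr(\mathcal E_x^c)$ proves the last claim. ∎

## B Proofs and Derivations

### B.1 Proofs of Section 3

Symbols introduced in this subsection are local to it. Constants in the analysis of the construction depend only on the degree $d$.

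**The Construction.** Take a sparse game and the following parameters:

- an integer $r\ge1$ and an even integer $q\ge2$, with $m:=rq\le N$;
- rationals $\lambda\in(0,1/8]$ and $\theta\in(0,1]$, with $\kappa:=\lambda^2$.

Partition the players into $m$ *blocks* of size at most $\lceil N/m\rceil$. Color the arcs greedily with $T=4d\lceil N/m\rceil$ colors, so that arcs of one color touch disjoint sets of blocks. Then $Tm=O(N)$.

For each color, partition the blocks into $r$ *cells* of $q$ blocks, so that every arc of that color stays inside one cell. This is possible because $q$ is even and the arcs of that color joining distinct blocks form a matching. There are $Tr$ cells in total. Each has at most $q$ *own arcs*, meaning the arcs of its color that lie inside it.

Let $\Omega$ be a set whose size is the power of two in $(2q,4q]$. Within each cell, assign distinct nonconstant Walsh functions $\chi_V,\chi_e:\Omega\to\{\pm1\}$ to its blocks $V$ and its own arcs $e$. Under the uniform measure on $\Omega$, these functions are orthonormal and have mean zero. Inner products and norms below refer to this measure.

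Let $\mathcal X_0$ be the set of pairs consisting of a cell and an element of $\Omega$, and let $\mu$ be uniform on $\mathcal X_0$. Note that $|\mathcal X_0|=O(N)$.

There is one source $i=(V,\sigma)$ for each block $V$ and each $\sigma\in\{\pm1\}^V$. Thus $k\le m2^{\lceil N/m\rceil}$. On a cell containing $V$, put
$$\varphi_i=\kappa\Big(\chi_V+\sum_{\mathrm{head}(e)\in V}\sigma_{\mathrm{head}(e)}\chi_e\Big),\qquad \psi_i=-1-\chi_V+\lambda\sum_{\mathrm{tail}(e)\in V}y_e(\sigma_{\mathrm{tail}(e)})\chi_e .$$
The sums range over own arcs, so each has at most one term. Let $\mathbf 1_V$ indicate the cells containing $V$, and define
$$D_i=\frac\mu2\big(1+r\mathbf 1_V(1+\varphi_i)\big),\qquad h_i=\frac12+\frac1{12}\cdot\frac{1+r\mathbf 1_V\psi_i}{1+r\mathbf 1_V(1+\varphi_i)}.$$
Each block lies in a $1/r$ fraction of the cells. Hence $D_i$ is a distribution and $\sum_xD_ih_i=1/2$. Since $|\psi_i|\le3$ and $|\varphi_i|\le1/2$, we have $h_i\in[0,1]$.

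Finally, add a point $*$ with $h_i(*)=1/2$. The sources of the instance are $D_i^\theta=\theta D_i+(1-\theta)\mathbf 1_*$. Take $f=0$ and the absolute loss, so that $\epsilon=1/2$.

**Divergences.** We have $D_i/D_j\le3r$ on $\mathcal X_0$. If $r=1$, then $D_i/D_j\le(1+\kappa)/(1-\kappa)\le1+3\kappa$. These are also bounds on $d_\infty(D_i^\theta\|D_j^\theta)$. For the other orders, we obtain
$$d_\alpha^{\alpha-1}\le1+\theta(3r)^{\alpha-1}\ \ (1<\alpha<\infty),\qquad d_1\le(3r)^\theta,\qquad d_\alpha\le(1-\theta)^{-1/(1-\alpha)}\ \ (\alpha<1). \tag{4}$$

**Lemma 9.** *Let $\delta=\theta\lambda^4/q$. From any $\delta$-solution of this instance, one can compute in polynomial time a point $p$ with $\mathrm{Reg}(p)=O(\sqrt\lambda)$.*

**Proof.** Let $(z,\eta)$ be a $\delta$-solution. On $\mathcal X_0$, put $F=12(h_z^0-1/2)$, and let $E_i=\frac1{12}\sum_xD_iF$. Since $U\le\mu\le2D_z$ on $\mathcal X_0$, we have $|h_z^\eta-h_z^0|\le2\eta/\theta$ there. Consequently $\theta E_i\le\delta+2\eta\le3\delta$. Moreover, $D_zh_z^0=\sum_jz_jD_jh_j$. Thus
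$$E_i\le3\lambda^4/q\quad\text{for all }i,\qquad\sum_iz_iE_i=0. \tag{5}$$

Let $z_V$ be the total weight of the sources of block $V$. For $l\in V$, let $p_l$ be the mean of $\sigma_l$ under $z$ conditioned on $V$. Set $p_l=0$ if $z_V=0$.

*Step 1: expansion within a cell.* Fix a cell $C$, and define
$$Y=r\sum_{V\in C}z_V,\qquad A=\frac{1-Y}{1+Y},\qquad\omega_V=\frac{2mz_V}{1+Y},\qquad S=\frac1q\sum_{V\in C}\omega_V^2.$$
The average of $\omega_V$ over $C$ is $1-A\le2$. For an own arc $e$, let $\omega_e^-$ and $\omega_e^+$ be the values of $\omega$ at the blocks of its tail and head. Because $y_e$ is affine, on this cell we have $F=(A+W)/(1+\Phi)$, where
$$W=\frac1{2q}\Big(-\sum_V\omega_V\chi_V+\lambda\sum_e\omega_e^-\,y_e(p_{\mathrm{tail}(e)})\chi_e\Big),\qquad \Phi=\frac\kappa{2q}\Big(\sum_V\omega_V\chi_V+\sum_e\omega^+_e\,p_{\mathrm{head}(e)}\chi_e\Big).$$
Pointwise, $|W|\le2$ and $|\Phi|\le2\kappa$, so $|F|\le4$. Orthonormality gives $\|\Phi\|^2\le\kappa^2S/(2q)$.

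Define the remainder $\Xi=F-A-W$. Then $\Xi=-\Phi F=-\Phi(A+W)+\Phi^2F$. By Cauchy–Schwarz, $\sum_e\omega_e^+\omega_e^-\le qS$. Using also $8\kappa\le\lambda$, we get
$$\|\Xi\|\le3\kappa\sqrt{S/q},\qquad\langle\Xi,1\rangle\ge-\langle\Phi,W\rangle-4\|\Phi\|^2\ge\frac{\kappa S}{4q}(1-2\lambda). \tag{6}$$

*Step 2: the weights are balanced.* Let
$$J_C=\frac1q\sum_{V\in C}(\omega_V-1)^2=S-1+2A.$$
Write $\mathbb E$ for the average over all cells, and put $J=\mathbb EJ_C$.

Average $D_{(V,\sigma)}$ over a uniform block $V$ and a uniform $\sigma$. The result is $\mu(1+\bar\varphi/2)$, where $\bar\varphi=\frac\kappa q\sum_{V\in C}\chi_V$ on cell $C$. Since $\|\bar\varphi\|=\kappa/\sqrt q$, (6) gives
$$\langle\bar\varphi,F\rangle\ge-\frac\kappa{2q}(1-A)-\frac{3\kappa^2\sqrt S}q.$$
Averaging the inequalities in (5) in the same way therefore yields
$$\frac{36\lambda^4}q\ge\mathbb E\Big[A+\frac\kappa{4q}\Big(S-(1-A)-2\lambda S-6\kappa\sqrt S\Big)\Big].$$
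Here $S-(1-A)=J_C-A$. Since $S\le J_C+3$, we also have
$$2\lambda S+6\kappa\sqrt S\le3\lambda S+\lambda\le J_C/2+10\lambda.$$
It follows that
$$\frac{36\lambda^4}q\ge\Big(1-\frac\kappa{4q}\Big)\mathbb EA+\frac\kappa{4q}\Big(\frac J2-10\lambda\Big).$$
Now $\mathbb EY=1$ and $A$ is convex in $Y$, so $\mathbb EA\ge0$. Hence
$$J\le20\lambda+288\lambda^2\le56\lambda,\qquad\mathbb ES\le J+1\le8. \tag{7}$$

*Step 3: the losses approximate the payoffs.* Define
$$\widetilde G_l=\frac{2q}\lambda\sum_{\mathrm{head}(e)=l}\langle F,\chi_e\rangle=\sum_{\mathrm{head}(e)=l}\Big(\omega_e^-\,y_e(p_{\mathrm{tail}(e)})+\frac{2q}\lambda\langle\Xi,\chi_e\rangle\Big),$$
where each inner product is taken in the cell that owns $e$.

An arc is determined by its color and the block of its tail. Cauchy–Schwarz therefore gives $\sum_e|\omega_e^--1|\le Tm\sqrt J$. In each cell, Bessel's inequality and (6) give $\sum_e|\langle\Xi,\chi_e\rangle|\le\sqrt q\,\|\Xi\|\le3\kappa\sqrt S$. By (7),
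$$\sum_l|\widetilde G_l-G_l(p)|\le Tm\big(\sqrt J+6\lambda\sqrt{\mathbb ES}\big)=O(\sqrt\lambda\,N). \tag{8}$$

*Step 4: the average regret is small.* By the definition of $D_i$,
$$E_{(V,\sigma)}=c_V+\frac{\lambda^3}{48qT}\sum_{l\in V}\sigma_l\widetilde G_l,$$
where $c_V$ does not depend on $\sigma$. Apply the inequality in (5) to the maximizing $\sigma$ of each block, average with weights $z_V$, and subtract the equality in (5). This gives
$$\sum_Vz_V\sum_{l\in V}\big(|\widetilde G_l|-\widetilde G_lp_l\big)\le144\lambda T.$$
All summands are nonnegative. So the players in blocks with $z_V\ge1/(4m)$ have $\sum_l(|\widetilde G_l|-\widetilde G_lp_l)=O(\lambda N)$. By (8), they contribute $O(\sqrt\lambda N)$ to $N\,\mathrm{Reg}(p)$.

Any other block has $\omega_V<1/2$ in every color, so there are at most $4Jm$ such blocks. They contain at most $8JN$ players, each contributing at most $2d$. By (7), their total contribution is $O(\lambda N)$. ∎

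**Squared Loss.** Let $q=2$ and $\zeta=\lambda^4$. Keep the sources and $f=0$, and replace each $h_i$ by $1/2+\zeta(h_i-1/2)$. For the squared loss, the new instance has $\epsilon\le1/4+\theta\zeta^2/4$.

For any $(z,\eta)$, the squared loss on source $i$ is at least $1/4+\zeta X_i$, where $X_i$ is the excess over $1/2$ of the absolute loss in the original instance. A solution of accuracy $\theta\zeta^2/4$ therefore has $X_i\le\theta\lambda^4/2$ for all $i$, and $\eta\le\theta\lambda^4/2$. So, when $q=2$, Lemma 9 also holds for the squared loss with $\delta=\theta\lambda^8/4$.

**Proof of Theorem 1.** Rubinstein (2018) proved that, for some constant $\epsilon_0>0$, finding an $\epsilon_0$-Nash equilibrium of a two-action polymatrix game of degree three is PPAD-hard. Any $p$ with $\mathrm{Reg}(p)\le\epsilon_0/N$ is such an equilibrium.

Apply Lemma 9 with $r=\theta=1$, $q=2\lfloor N/2\rfloor$, and $\lambda$ a small constant multiple of $N^{-2}$. Then $k\le4N$, $\delta=\Theta(N^{-9})$, and $d_\infty\le1+3\lambda^2\le v$. ∎

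**Proof of Theorem 2.** Fix a constant $\lambda$ for which Lemma 9 gives $\mathrm{Reg}(p)\le\rho$.

(a) Use the following parameters.

- *Fixed $\delta\le\lambda^8/4$.* Take $\theta=1$, $q=2$, $r=\lceil\sqrt N\rceil$, and $v=3r$.
- *Fixed $v$ and $\alpha\le2$.* Take $q=2$ and $r=\lceil\sqrt N\rceil$. By (4), some $\theta=\Theta(r^{-(\alpha-1)})$ gives $d_\alpha\le v$. Then $\delta=\Theta(\theta)$.
- *Fixed $v$ and $\alpha>2$.* Take $\theta=r=1$ and $q=2\lceil\sqrt N\rceil$. Decrease $\lambda$ so that $1+3\lambda^2\le v$. Then $\delta=\Theta(N^{-1/2})$.

In each case $m=\Theta(\sqrt N)$, $|I|=2^{O(\sqrt N)}$, and $e_\alpha(v,\delta)=O(\sqrt N)$. The stated running time would solve the game in time $2^{O(N^{1-c/2})}$, contradicting Hypothesis 1.

(b) Take $q=2$ and $r=\lceil\sqrt N\rceil$. Choose a rational $\theta$ between $\ln v/(2\ln 3r)$ and $\ln v/\ln 3r$. Then $d_1\le v$ by (4). For both losses, $\delta\ge\theta\lambda^8/4$. With $c=\lambda^8/16$, we get $v^{c/\delta}\le(3r)^{1/2}$. The game would then be solved in time $2^{O(N^{3/4})}$.

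(c) Take $q=2$ and $r=\lfloor N/2\rfloor$, so that $k\le4N$. By (4), a small constant $\theta$ gives $d_\alpha\le v$. Then $\delta$ is a constant and $|I|=\mathrm{poly}(N)$, so Hypothesis 1 applies directly.

Every case except the third case of (a) has $q=2$, and so also covers the squared loss. ∎

### B.2 Proofs of Section 5

**Proof of Theorem 5.** By Lemma 3, every $\Psi_i$ is convex. Since $M_{g,c}(z)\ge u(z)$, $u(z)\le1$ and $w_i\le a_i$, every list of indices satisfies
$$\Psi_i(z)\ge\sum_xa_iu(z)\qquad\text{for all }i,z.$$
It therefore suffices to find one list whose program has optimal value at most $\beta+6271\gamma$.

Take $z^*$ from Lemma 4 with $K=1044$, and draw the indices independently from $z^*$. Evaluate all quantities at $z^*$, and write $a=a_{z^*}$, $s=s_{z^*}$ and $u=u(z^*)$. By Lemma 3, the term of $\Psi_i(z^*)$ at $x$ is at most
$$a_iu+\frac{w_i}g\Lambda+(a_i-w_i). \tag{9}$$

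On the event $\mathcal E_x$ of Lemma 8, we have $g\ge B/2$. This gives $w_i\ge\bar a_i$, and hence $a_i-w_i\le t_i\le s_i$. It also gives $w_i/g=\min\{a_i/g,2n\}\le2\bar a_i/B$. So (9) is at most
$$a_iu+1044\,\frac{\bar a_is}B+s_i.$$

Outside $\mathcal E_x$, we use $w_i/g\le2n$, $\Lambda\le2a+g^2/a$, and $a_i=t_i+\bar a_i\le s_i+na$. So (9) is at most
$$a_iu+s_i+n\big(5a+2g^2/a\big).$$

The sum $Z=\sum_xn(5a+2g^2/a)\mathbf 1_{\mathcal E_x^c}$ does not depend on $i$. By Lemma 8 and (1),
$$\mathbb EZ\le261\,n\,e^{-R/6}\sum_xa\le522\,n\,e^{-R/6}\le\gamma.$$
Fix a list with $Z\le\gamma$. Summing over $x$ and applying Lemma 4 gives, for all $i$ at once,
$$\Psi_i(z^*)\le(\beta+6264\gamma)+6\gamma+\gamma=\beta+6271\gamma.$$

There are $k^{64nR}$ lists. Each objective is convex and has efficiently computable values and subgradients. Its Lipschitz constant has polynomial bit length, since $a_z$ and $g$ are at least $\min_{j,x}a_j(x)$. The ellipsoid method therefore solves each program to accuracy $\gamma$ in polynomial time. ∎

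**Proof of Theorem 6.** Use (2) with $\eta=2^{-15}\delta$. The map $(y,y')\mapsto y^2/(y+ny')$ is convex and homogeneous of degree one, so it is subadditive. Hence
$$\sum_x\frac{a_i^2}{a_i+na_j}\le\Gamma_n(D_i\|D_j)+\frac\eta{n+1}\le2\eta.$$
The functions are thus $(n,2\eta,\epsilon+\eta)$-admissible. By Theorem 5,
$$\mathcal L(D_i,h_z^\eta)\le\sum_xa_iu(z)\le\epsilon+12545\eta\le\epsilon+\delta.$$

(a) For $1<\alpha\le2$,
$$\Gamma_n(P\|Q)\le\sum_xP\min\Big\{1,\frac P{nQ}\Big\}\le\sum_xP\Big(\frac P{nQ}\Big)^{\alpha-1}=\Big(\frac{d_\alpha(P\|Q)}n\Big)^{\alpha-1}.$$
So $n=\lceil v\eta^{-1/(\alpha-1)}\rceil$ suffices. For $\alpha>2$, use $d_2\le d_\alpha$.

(b) The negative part of $\ln(P/Q)$ has $P$-expectation at most $1$. Its positive part therefore has $P$-expectation at most $\ln v+1$. By Markov's inequality,
$$\Gamma_n(P\|Q)\le P\big(P>\sqrt n\,Q\big)+n^{-1/2}\le\frac{2\ln v+3}{\ln n}.$$
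So $n=\lceil\exp((2\ln v+3)/\eta)\rceil$ suffices. ∎

**Proof of Corollary 7.** Keep $\eta=2^{-15}\delta$. Let $\bar D=\frac1k\sum_jD_j$ and $\pi_j=D_j/\bar D\in[0,k]$. Draw $H$ labeled examples from $\bar D$, and on them define
$$a_j=(\pi_j+\eta)/H,\qquad b_j=(\pi_j\ell_j+\eta)/H.$$
The formula $u(z)=(\sum_jz_j\pi_j\ell_j+\eta)/(\pi_z+\eta)$ defines $u(z)$ on the whole input space. Since $\sum_j\pi_j=k$, it bounds the loss of $h^0_{z'}$ pointwise, where $z'_j=(z_j+\eta/k)/(1+\eta)$.

Each sum in (1), and each sum $\sum_xa_iu(z)$, is an average of $H$ independent variables in $[0,k+1]$. The map $z\mapsto(\pi_i+\eta)u(z)$ is $2(k+1)^2/\eta$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality on a net of $\Delta_k$ of size $(k/\eta)^{O(k)}$. For $H=O(k^3\eta^{-2}\log(k/(\eta p)))$, with probability at least $1-p$, all these sums are within $\eta$ of their expectations, for all $z$ at once.

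On that event the functions are $(n,3\eta,\epsilon+2\eta)$-admissible, by the same subadditivity as in Theorem 6. Theorem 5 then gives
$$\mathcal L(D_i,h^0_{z'})\le\mathbb E_{\bar D}\big[(\pi_i+\eta)u(z)\big]\le\epsilon+3\eta+6272\cdot3\eta\le\epsilon+\delta.\qquad∎$$
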